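# On Comparing Distribution Forecasts Under Unknown Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** When forecasts are evaluated against one noisy proxy of their target, robust loss functions elicit only the mean. Existing corrections for distribution forecasts require a model for the error. We show that a second proxy removes both restrictions: an explicit loss function is strictly proper for the entire latent distribution, whatever the laws of the two independent errors. We then characterize all loss functions that are proper in this sense, with no regularity assumed in the forecast argument. Up to ties, each is a Bregman loss for the first two moments plus a mixture of exponentially tilted threshold losses. Consequently, a strictly proper loss exists if and only if the target has an exponential moment, and no such loss preserves all rankings of misspecified forecasts. Nevertheless, the latent expected loss difference can be estimated at the parametric rate. This yields a test of equal conditional predictive ability for distribution forecasts of a variable that is never observed.

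**Keywords:** Distribution Forecasts, Equal Predictive Ability, Measurement Error, Proper Scoring Rules

**JEL classification:** C12, C52, C53

## 1 Motivation

Forecasts of output growth, inflation and the weather are increasingly issued as probability distributions. They are compared by strictly proper loss functions, for which the true distribution of the target uniquely minimizes the expected loss. Often, however, the target is measured with error. A conventional proper loss then rewards the forecaster who predicts the distribution of the *proxy*, noise included, over the one who correctly predicts the target.

Patton (2011) and Hoga and Dimitriadis (2021) show that Bregman losses are the only ones whose rankings survive the use of an unbiased proxy. The latter authors conclude that only mean forecasts can be compared robustly. In their Appendix A, they ask whether other conditions on the proxy allow other targets, and they obtain negative answers for quantile losses and the threshold-weighted CRPS.

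The available positive results require knowledge of the error. The corrected scores of Ferro (2017) and Bessac and Naveau (2021) are computed from a specified error model. Holzmann and Klar (2023) treat generalized moments and their ratios, given an unbiased proxy for each transformation of the target. Kleen (2024) studies how sensitive conventional scores are to the error.

We consider the case where *two* measurements are available. Examples are two instruments recording the same quantity, or the expenditure and income estimates of GDP (Aruoba et al., 2016). With independent errors, the latent distribution is then identified (Kotlarski, 1967). Identification alone does not solve the evaluation problem. The conditional distribution changes every period, and each period delivers one pair of measurements. What is needed is a loss that can be computed from that single pair.

We make three contributions. First, Theorem 1 provides such a loss. It is strictly proper for the latent distribution, involves neither deconvolution nor estimation of the error laws, and allows these laws to change over time. We know of no earlier loss with these properties.

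Second, and mainly, Theorem 2 determines *all* losses that are proper under two independent unbiased errors. It is the two-proxy counterpart of the Bregman characterization. It shows that exponential tilting, the device behind Theorem 1, is the only way to evaluate anything beyond the mean and variance. It also yields a sharp tail condition for the existence of a strictly proper loss.

Third, Theorem 3 gives a test in the style of Diebold and Mariano (1995) and Giacomini and White (2006) whose null hypothesis concerns the latent target. It is based on a $\sqrt n$-consistent estimator, even for Gaussian errors, under which densities of finite smoothness can be recovered only at logarithmic rates (Fan, 1991).

Section 2 states the results and Section 3 concludes. Appendix A proves Theorem 2, and Appendix B contains the other proofs.

## 2 Main Results

### 2.1 A Strictly Proper Loss from Two Proxies

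Let $Y_t$ be a real-valued target with conditional distribution $F_t$ given the information set $\mathcal F_{t-1}$. Write $\mathrm E_{t-1}$ for the corresponding conditional expectation. We observe only
$$Y_{1t}=Y_t+\varepsilon_{1t},\qquad Y_{2t}=Y_t+\varepsilon_{2t}.$$
For a distribution $F$, define the moment generating function (MGF) and the *tilted mean* by
$$M_F(s)=\int e^{sy}\,\mathrm dF(y),\qquad \kappa_F(s)=\frac{\int ye^{sy}\,\mathrm dF(y)}{M_F(s)}.$$
For instance, $\kappa_F(s)=\mu+\sigma^2s$ if $F=N(\mu,\sigma^2)$.

Fix a compact interval $I$ with non-empty interior. Let $\mathcal P_I$ consist of all $F$ with $\int(1+|y|)e^{sy}\,\mathrm dF(y)<\infty$ for $s\in I$. For $F\in\mathcal P_I$, set
$$L_I(y_1,y_2;F)=\int_I e^{sy_1}\big(y_2-\kappa_F(s)\big)^2\,\mathrm ds. \tag{1}$$

**Theorem 1.** *Suppose that, conditionally on $\mathcal F_{t-1}$:*

- *$F_t\in\mathcal P_I$, and $\varepsilon_{1t}$ is independent of $Y_t$;*
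- *$\varepsilon_{2t}$ has mean zero given $(Y_t,\varepsilon_{1t})$;*
- *$(1+|\varepsilon_{2t}|)e^{sY_{1t}}$ is integrable for $s\in I$.*

*Then, for every $\mathcal F_{t-1}$-measurable forecast $F$ with values in $\mathcal P_I$,*
$$\mathrm E_{t-1}\big[L_I(Y_{1t},Y_{2t};F)-L_I(Y_{1t},Y_{2t};F_t)\big]=\int_I \mathrm E_{t-1}\big[e^{sY_{1t}}\big]\big(\kappa_F(s)-\kappa_{F_t}(s)\big)^2\,\mathrm ds. \tag{2}$$
*The right-hand side is zero if and only if $F=F_t$.*

The reason is that, for every $\theta$,
$$\mathrm E_{t-1}\big[e^{sY_{1t}}(Y_{2t}-\theta)\big]=\mathrm E_{t-1}\big[e^{s\varepsilon_{1t}}\big]\,M_{F_t}(s)\,\big(\kappa_{F_t}(s)-\theta\big). \tag{3}$$
The second error averages out. The first contributes an unknown positive factor, which does not move the minimizer.

**Remark 1.** Identity (3) is not new. It underlies the replicate correction of Huang and Wang (2000) for Cox regression. For imaginary $s$, it gives the linear form of Kotlarski's identity used by Kato, Sasaki and Ura (2021). The asymmetric conditions on the errors follow Schennach (2004). Without errors, $\kappa_F(s)$ is the Esscher premium, which minimizes an exponentially weighted squared error (Heilmann, 1989). Theorem 1 adds the observation that real $s$ makes the nuisance factor positive, so that the moment restrictions become a strictly proper loss.

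### 2.2 Characterizing Robustly Proper Loss Functions

We now drop the time index. In this subsection, *errors* are bounded mean-zero variables, possibly equal to zero, such that $Y,\varepsilon_1,\varepsilon_2$ are independent. A *loss function* on a class $\mathcal P$ is a real function $L(y_1,y_2;F)$ that is continuous in $(y_1,y_2)$ for each $F\in\mathcal P$. Nothing is assumed about its dependence on $F$.

**Definition 1.** $L$ is *robustly proper* on $\mathcal P$ if, for all $F,F'\in\mathcal P$, $Y\sim F$ and all errors, the difference $L(Y_1,Y_2;F')-L(Y_1,Y_2;F)$ is integrable with non-negative mean. It is *strictly* robustly proper if the mean is positive whenever $F'\ne F$.

Let $\mathcal P_c$ be the class of non-degenerate distributions with compact support. For $F\in\mathcal P_c$, the vector $m(F)$ of its first two moments lies in $\mathsf M=\{(m_1,m_2):m_2>m_1^2\}$. Define the *elementary losses*
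$$L_{s,\theta}(y_1,y_2;F)=e^{sy_1}\big(\mathbf 1\{\theta<\kappa_F(s)\}-\mathbf 1\{\theta<y_2\}\big)(\theta-y_2).$$

Call a triple $(\phi,\Lambda_1,\Lambda_2)$ *admissible* if $\phi:\mathsf M\to\mathbb R$ is convex and the $\Lambda_i$ are measures on $(\mathbb R\setminus\{0\})\times\mathbb R$ with
$$\int_{|\theta|\le c}e^{c|s|}\,\Lambda_i(\mathrm ds,\mathrm d\theta)<\infty\qquad\text{for all }c>0. \tag{4}$$
With $\mathrm d\phi$ a subgradient of $\phi$, the associated loss is
$$\begin{aligned}L^*(y_1,y_2;F)={}&-\phi(m(F))-\big\langle \mathrm d\phi(m(F)),\,(y_1,y_1y_2)-m(F)\big\rangle\\&+\int L_{s,\theta}(y_1,y_2;F)\,\mathrm d\Lambda_1+\int L_{s,\theta}(y_2,y_1;F)\,\mathrm d\Lambda_2 .\end{aligned} \tag{5}$$

We call $F$ *tie-free* if $\phi$ is differentiable at $m(F)$ and $\Lambda_1+\Lambda_2$ gives no mass to the graph of $\kappa_F$. Ties are the points where the choice of subgradient, or of strict inequality in $L_{s,\theta}$, can matter. On any finite support with at least three points, Lebesgue-almost every distribution is tie-free. This follows from Fubini's theorem, because $\kappa_F(s)=\theta$ is a linear constraint on $F$, and from the almost everywhere differentiability of $\phi$.

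**Theorem 2.**

*(a) Let $(\phi,\Lambda_1,\Lambda_2)$ be admissible, $a:\mathbb R^2\to\mathbb R$ continuous and $b:\mathcal P_c\to\mathbb R$ arbitrary. Then*
$$L(y_1,y_2;F)=L^*(y_1,y_2;F)+a(y_1,y_2)+b(F)(y_1-y_2) \tag{6}$$
*is robustly proper on $\mathcal P_c$.*

*(b) Conversely, let $L$ be robustly proper on $\mathcal P_c$. Then there are an admissible triple and functions $a,b$ as in (a) such that (6) holds for all $(y_1,y_2)$ and all tie-free $F$. The measures $\Lambda_1,\Lambda_2$ are unique, and $\phi$ is unique up to an affine function.*

The last two terms in (6) do not affect expected loss differences. Loss (1) arises from $\phi=0$, $\Lambda_2=0$ and $\Lambda_1=2\,\mathrm ds\,\mathrm d\theta$ on $I\times\mathbb R$. The Bregman part contains, for example, the mean–variance loss $\log\sigma^2+(y_1-\mu)(y_2-\mu)/\sigma^2$.

**Remark 2.** Formula (5) resembles the representations of Schervish (1989) for binary events and of Ehm et al. (2016) for quantiles and expectiles. Indeed, $L_{s,\theta}$ is a tilted version of the latter authors' elementary score for the mean. Those results start from a given scalar functional. Here the forecast is a whole distribution, and the functionals $\kappa_F(s)$ are part of the conclusion. Our proof uses the symmetry of second derivatives of the expected loss, as do applications of Osband's principle (Fissler and Ziegel, 2016). The exponentials then emerge from the Bernstein–Widder theorem.

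The first consequence is that the exponential moments in Theorem 1 cannot be avoided.

**Corollary 1.** *Let $\mathcal P\supseteq\mathcal P_c$. A strictly robustly proper loss on $\mathcal P$ exists if and only if there is an $s\neq0$ such that $M_F(s)<\infty$ for all $F\in\mathcal P$.*

Thus, adding a single Student $t$ distribution to $\mathcal P_c$ rules out strict propriety.

Propriety compares a forecast with the truth. For comparisons of two misspecified forecasts, we adapt the notions of Hoga and Dimitriadis (2021).

**Definition 2.** $L$ is *exactly robust* (*ordering robust*) on $\mathcal P$ if, for all $F,F',F''\in\mathcal P$, $Y\sim F$ and all errors, $\mathrm E[L(Y_1,Y_2;F')-L(Y_1,Y_2;F'')]$ has the same value (sign) as it has for $\varepsilon_1=\varepsilon_2=0$.

**Corollary 2.** *Let $L$ be robustly proper on $\mathcal P_c$, and put $\Lambda=\Lambda_1+\Lambda_2$.*

*(a) If $L$ is exactly robust, then $\Lambda=0$.*

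*(b) If $L$ is ordering robust, then $\Lambda$ is concentrated on one line $\{s_0\}\times\mathbb R$, and $L$ is not strictly robustly proper.*

**Corollary 3.** *Let $\alpha\in(0,1)$. No loss $S(y_1,y_2;x)$ for point forecasts, continuous in $(y_1,y_2)$, has the $\alpha$-quantiles of $F$ as the exact set of minimizers of $x\mapsto\mathrm E\,S(Y_1,Y_2;x)$ for all $F\in\mathcal P_c$ and all errors.*

With one proxy, exact and ordering robustness are equivalent. With two, they separate. The Bregman part of (5) is exactly robust. By (3), the loss $e^{s_0y_1}(y_2-\kappa_F(s_0))^2$ with $s_0\neq0$ is ordering robust, though not exactly robust. Loss (1) is strictly robustly proper, though not ordering robust.

**Remark 3.** By (3), measurement error multiplies each conditional expected *elementary* loss difference by a positive number. Hence one forecast conditionally dominates another for all $(s,\theta)$ when judged by the proxies if and only if it does so when judged by $Y_t$.

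### 2.3 Testing Equal Predictive Ability for the Latent Target

By Corollary 2, comparing two misspecified distribution forecasts $F_{1t},F_{2t}$ requires a correction. One is available when the error law is stable over time.

Let $I=[-c,c]$, write $\kappa_{it}=\kappa_{F_{it}}$, and let $h_{t-1}$ be an $\mathcal F_{t-1}$-measurable test function in $\mathbb R^q$. The unobservable loss difference is
$$d_t=L_I(Y_t,Y_t;F_{1t})-L_I(Y_t,Y_t;F_{2t}).$$
The hypothesis $H_0:\mathrm E_{t-1}[d_t]=0$ implies that $\delta:=\mathrm E[h_{t-1}d_t]=0$. We make the following assumptions, where $\|\cdot\|$ is the supremum norm on $I$.

- **D1:** $\{(Y_t,\varepsilon_{1t},\varepsilon_{2t},\kappa_{1t},\kappa_{2t},h_{t-1})\}$ is strictly stationary and $\alpha$-mixing of size $-2r/(r-2)$ for some $r>2$.
- **D2:** $\varepsilon_{1t}$, $\varepsilon_{2t}$ and $(Y_t,\kappa_{1t},\kappa_{2t},h_{t-1})$ are independent, and $\mathrm E[\varepsilon_{2t}]=0$.
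- **D3:** $\mathrm E[U_t^{2r}]<\infty$, where $U_t=(1+|h_{t-1}|)\big(1+|Y_t|+|\varepsilon_{1t}|+|\varepsilon_{2t}|+\|\kappa_{1t}\|+\|\kappa_{2t}\|\big)^2e^{c|Y_t|+c|\varepsilon_{1t}|}$.

Consider the observable functions
$$A_t(s)=(Y_{1t}-Y_{2t})e^{sY_{1t}},\qquad B_t(s)=e^{sY_{1t}},$$
$$Z_t(s)=h_{t-1}e^{sY_{1t}}\big[(Y_{2t}-\kappa_{1t}(s))^2-(Y_{2t}-\kappa_{2t}(s))^2\big].$$
Denote their expectations by $A,B,Z$ and their averages over $t=1,\dots,n$ by $\bar A,\bar B,\bar Z$. Put
$$\Gamma(s)=\exp\int_0^s\frac AB,\qquad \widehat\Gamma(s)=\exp\int_0^s\frac{\bar A}{\bar B},\qquad \widehat\delta_n=\int_I\frac{\bar Z(s)}{\widehat\Gamma(s)}\,\mathrm ds,$$
$$\xi_t(s)=\int_0^s\Big(\frac{A_t}{B}-\frac{AB_t}{B^2}\Big),\qquad \psi_t=\int_I\frac{Z_t(s)-Z(s)-Z(s)\xi_t(s)}{\Gamma(s)}\,\mathrm ds .$$
Let $\Omega$ be the long-run variance of $\psi_t$. Obtain $\widehat\psi_t$ from $\psi_t$ by replacing $A,B,Z$ with $\bar A,\bar B,\bar Z$ throughout. Let $\widehat\Omega_n$ be the Bartlett-kernel HAC estimator computed from the $\widehat\psi_t$, with bandwidth $m_n\to\infty$ and $m_n=o(n^{1/4})$.

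**Theorem 3.** *Under D1–D3,*
$$\sqrt n(\widehat\delta_n-\delta)\overset{d}{\to}N(0,\Omega)\qquad\text{and}\qquad\widehat\Omega_n\overset{\mathrm P}{\to}\Omega .$$
*If $\Omega$ is positive definite, then $n\widehat\delta_n'\widehat\Omega_n^{-1}\widehat\delta_n$ is asymptotically $\chi^2_q$ under $H_0$, and it diverges in probability if $\delta\ne0$.*

## 3 Conclusion

Two independent measurements suffice to evaluate forecasts of a whole latent distribution without knowing the error laws. Every valid loss is built from the first two moments and the tilted means. This explains what is possible, namely strict propriety and parametric-rate tests. It also explains what is not: strict propriety without exponential moments, strict propriety with error-invariant rankings, and separate evaluation of quantiles.

The assumed independence is substantive and has to be judged in each application. We have not studied the finite-sample behavior of the test or the choice of $I$. The analogues of Theorem 2 for three or more proxies and for multivariate targets remain open.

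## Appendix A: Proof of Theorem 2

### A.1 Proof of Part (a)

By (4), the integrals in (5) are finite and continuous in $(y_1,y_2)$. Let $Y\sim F$. By (3),
$$\mathrm E\,L_{s,\theta}(Y_1,Y_2;F')=-\mathbf 1\{\theta<\kappa_{F'}(s)\}\,\mathrm E[e^{s\varepsilon_1}]\,M_F(s)\big(\kappa_F(s)-\theta\big)+R, \tag{A.1}$$
where $R$ is linear in $F$ and free of $F'$. Also, $\mathrm E(Y_1,Y_1Y_2)=m(F)$. Hence
$$\mathrm E\big[L^*(Y_1,Y_2;F')-L^*(Y_1,Y_2;F)\big]=D_\phi+\sum_{i=1}^2\int_{W}\mathrm E[e^{sY_i}]\,|\kappa_F(s)-\theta|\,\mathrm d\Lambda_i\ \ge0. \tag{A.2}$$
Here $D_\phi\geq 0$ is the Bregman divergence of $\phi$ between $m(F)$ and $m(F')$, and
$$W=W(F,F')=\{(s,\theta):\min(\kappa_F(s),\kappa_{F'}(s))\le\theta<\max(\kappa_F(s),\kappa_{F'}(s))\}.$$
The term $a$ cancels in differences, and $\mathrm E[Y_1-Y_2]=0$. ∎

For part (b), we first determine the possible second derivatives of the minimal expected loss by an algebraic argument. We then integrate twice.

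### A.2 Notation and Two Preliminary Lemmas

Write $e_y(s)=e^{ys}$. Let $\mathcal A$ be the real span of $\{e_y:y\in\mathbb Q\}$, and let $\mathcal R$ be the span of the products $u(s_1)v(s_2)$ with $u,v\in\mathcal A$. These are the MGFs of finitely supported signed measures on $\mathbb Q$ and $\mathbb Q^2$. The *constant term* of such a function is the mass at the origin.

If $f$ is the MGF of a compactly supported signed measure on $\mathbb R^2$, then $V[f]$ denotes the integral of the continuous function $V$ against that measure. For a function $k$ of one variable, put $\tilde k(s_1,s_2)=k(s_1+s_2)$. Let
$$\mathcal A_0=\{u\in\mathcal A:u'(0)=0\},\qquad \mathcal J=\{u\in\mathcal A_0:u(0)=0\},\qquad j_0=\cosh-1 .$$
Then $\mathcal J$ is an ideal of $\mathcal A$, and $j_0\in\mathcal J$ has no real zero other than $0$.

Let $\mathcal G$ be the algebra spanned by the products $u(s_1)v(s_2)$ with $u,v\in\mathcal A_0$. Let $\mathcal G_+$ be the convex cone generated by those products in which $u,v$ are MGFs of mean-zero distributions. If the errors have joint MGF $g$, then the proxies have joint MGF $\tilde M_Fg$.

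The cone $\mathcal G_+$ is closed under multiplication. It spans $\mathcal G$, since adding a large symmetric measure makes the coefficients of any element of $\mathcal A_0$ non-negative. It has countably many generators, since a finitely supported mean-zero law is a mixture of mean-zero laws with at most two atoms.

For $f\in\mathcal R$ and $g\in\mathcal G$, define
$$D_1f(s)=\partial_2f(s,0),\quad D_2f(s)=\partial_1f(0,s),\quad g_1(s)=g(s,0),\quad g_2(s)=g(0,s),\quad g_0=g(0,0).$$
We call $(g_1,g_2)$ the *restrictions* of $g$. Since $(\mathcal A\otimes\mathcal A_0)\cap(\mathcal A_0\otimes\mathcal A)=\mathcal A_0\otimes\mathcal A_0$, we have
$$\mathcal G=\{f\in\mathcal R:D_1f=D_2f=0\},\qquad D_i(gf)=g_iD_if\quad(g\in\mathcal G). \tag{A.3}$$
Finally, let $\mathcal R_0=\{f\in\mathcal R:\partial_1f(0,0)=\partial_2f(0,0)\}$. This algebra contains $\mathcal G$ and all $\tilde k$ with $k\in\mathcal A$.

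We use the uniqueness theorem for Laplace transforms in the following form.

**(U)** A signed measure with all exponential moments is zero if its MGF vanishes at all but finitely many rationals.

**Lemma 1.** $\mathcal R_0=\tilde e_{-1}\mathcal G+\tilde e_0\mathcal G+\tilde e_1\mathcal G$.

*Proof.* The right-hand side is contained in $\mathcal R_0$. We have $\mathcal A=\mathcal J\oplus\operatorname{span}(e_{-1},e_1)$. A product with both factors in $\mathcal J$ lies in $\mathcal G$. A product with one factor in $\mathcal J$ and the other equal to $e_{\pm1}$ lies in $\tilde e_{\pm1}\mathcal G$.

It remains to consider combinations of the four functions $e^{\pm s_1\pm s_2}$. Such a combination lies in $\mathcal R_0$ only if $e^{s_1-s_2}$ and $e^{s_2-s_1}$ have the same coefficient. The sum of these two functions is $4\cosh s_1\cosh s_2-\tilde e_1-\tilde e_{-1}$. ∎

The Bernstein–Widder theorem states that a continuous $\rho:\mathbb R\to\mathbb R$ with positive semi-definite kernel $\rho(x+y)$ is the MGF of a finite measure (Akhiezer, 1965, Theorem 5.5.4). We need a small variant.

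**Lemma 2.** *Let $\rho:\mathbb Q\to\mathbb R$, and let $E\subset\mathbb Q$ be finite. If the kernel $\rho(x+y)$ is positive semi-definite on $\mathbb Q\setminus E$, then $\rho$ is the restriction to $\mathbb Q$ of the MGF of a finite measure.*

*Proof.* For $x,y\notin E$, write $\rho(x+y)=\langle v_x,v_y\rangle$ in a Hilbert space. Then
$$\|v_x-v_y\|^2=\rho(2x)-2\rho(x+y)+\rho(2y).$$
So $x\mapsto\rho(2x)$ is midpoint convex on each open rational interval avoiding $E$. It is therefore convex and continuous there, and the same identity shows that $x\mapsto v_x$ is continuous off $E$.

Every rational is a sum of two rationals outside $E$, so $\rho$ is continuous on $\mathbb Q$. The kernel is thus positive semi-definite on all of $\mathbb Q$. Hence $\rho$ is convex on $\mathbb Q$ and extends continuously to $\mathbb R$, where the Bernstein–Widder theorem applies. ∎

### A.3 The Key Lemma

**Lemma 3.** *Let $M\in\mathcal A$ be non-zero with non-negative coefficients, and write $\dot k=(k/M)'$ for $k\in\mathcal A$. Let $B$ be a symmetric bilinear form on $\mathcal R_0$ such that:*

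- *(B1) $B(gf,h)=B(f,gh)$ for $g\in\mathcal G$ and $f,h\in\mathcal R_0$;*
- *(B2) $B(\tilde Mg,h)=0$ for $g\in\mathcal G$ and $h\in\mathcal R_0$;*
- *(B3) $B(\tilde k,g\tilde k)\ge0$ for $g\in\mathcal G_+$ and $k\in\mathcal A$.*

*Then there are measures $\lambda_1,\lambda_2$ on $\mathbb R\setminus\{0\}$ with all exponential moments, and a positive semi-definite quadratic form $Q$ on $\mathbb R^2$, such that*
$$B(\tilde k,g\tilde k)=\sum_{i=1}^2\int g_i\,\dot k^2\,\mathrm d\lambda_i+g_0\,Q\big(\dot k(0),\dot k'(0)\big)\qquad(k\in\mathcal A,\ g\in\mathcal G).$$

*Proof.* By (B2), we may work modulo $\tilde M\mathcal G$.

**Step 1: Calculation rules.** For each $q\in\mathcal A$ there is an $f\in\mathcal R_0$ with $D_1f=D_2f=q$. Indeed, if $q$ has no constant term, then $q=r'$ for some $r\in\mathcal A$, and we take $f=\tilde r$. For $q=1$, we take $f=\sinh s_1+\sinh s_2$.

By (A.3), the class $\langle q\rangle$ of $\tilde Mf$ depends only on $q$, and it does so linearly. The following rules also follow from (A.3).

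(i) If $q=r'$ has no constant term, then $\langle q\rangle=\tilde k$ for $k=Mr$, and $\dot k=q$.

(ii) For $g\in\mathcal G$, the class $g\langle q\rangle$ depends on $g$ only through its restrictions. If both equal $u$, then $g\langle q\rangle=\langle uq\rangle$. For any $u\in\mathcal A_0$, this applies to $u^\sharp:=u(s_1)+u(s_2)-u(0)\in\mathcal G$.

Next, define
$$N=M(s_1+s_2)\,M(s_1-s_2)\,M(-s_1+s_2)\,M(-s_1-s_2),\qquad \omega(s)=M(s)^2M(-s)^2>0 .$$
The function $N$ is even in each variable and has non-negative coefficients. It is therefore a non-negative combination of products $\cosh(xs_1)\cosh(ys_2)$, so $N\in\mathcal G_+$. Its constant term is positive, as is seen by choosing the same atom in all four factors. Hence $N^2-c\in\mathcal G_+$ for some $c>0$.

Both restrictions of $N$ equal $\omega$. The function $f=N\tilde k/\tilde M$ belongs to $\mathcal R$ and satisfies $D_1f=D_2f=\omega\dot k$. Therefore:

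(iii) $\omega\dot k\in\mathcal A$ and $N\tilde k=\langle\omega\dot k\rangle$ for every $k\in\mathcal A$.

Put $B_g(f,h)=B(f,gh)$ and $\beta_g(q)=B_g(\langle1\rangle,\langle q\rangle)$. The form $B_g$ is symmetric by (B1). Since $\langle j\rangle=j^\sharp\langle1\rangle$ for $j\in\mathcal J$, we also obtain:

(iv) $B_g(\langle j\rangle,\langle q\rangle)=\beta_g(jq)$ for $j\in\mathcal J$ and $q\in\mathcal A$.

**Step 2: A measure for each error law.** Fix $g\in\mathcal G_+$ and $j\in\mathcal J$. For $x$ outside a finite set $E$, the function $je_x$ has no constant term. By (i), (iv) and (B3), the kernel
$$\beta_g(j^2e_{x+y})=B_g(\langle je_x\rangle,\langle je_y\rangle)$$
is positive semi-definite off $E$. Lemma 2 gives a measure $\mu_j$ with $\beta_g(j^2u)=\int u\,\mathrm d\mu_j$ for all $u\in\mathcal A$. By (U), $j_0^2\mu_j=j^2\mu_{j_0}$.

Fix $k\in\mathcal A$. For $u\in\operatorname{span}\{e_x:x\notin E\}$, the Cauchy–Schwarz inequality gives
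$$B_g(\tilde k,\langle ju\rangle)^2\le B_g(\tilde k,\tilde k)\int u^2\,\mathrm d\mu_j .$$
So there is a $w\in L^2(\mu_j)$ with $\int w^2\,\mathrm d\mu_j\le B_g(\tilde k,\tilde k)$ and $B_g(\tilde k,\langle ju\rangle)=\int uw\,\mathrm d\mu_j$ for all these $u$.

The choice $u=\omega je_x$ is allowed for all but finitely many $x$. By (ii)–(iv), it yields
$$\int\omega je_xw\,\mathrm d\mu_j=B_g(\tilde k,N\langle j^2e_x\rangle)=B_g(\langle\omega\dot k\rangle,\langle j^2e_x\rangle)=\int\omega\dot ke_x\,\mathrm d\mu_j .$$
By (U), $\dot k=jw$ holds $\mu_j$-almost everywhere. Taking $k=Me_1$, for which $\dot k>0$, shows that $\mu_j(\{0\})=0$.

Thus $\mu_j=j^2\lambda^g$ for every $j\in\mathcal J$, where $\lambda^g:=j_0^{-2}\mu_{j_0}$ is a measure on $\mathbb R\setminus\{0\}$. Using the bound on $w$ for $j=j_0$, we obtain
$$B_g(\langle j\rangle,\langle j\rangle)=\int j^2\,\mathrm d\lambda^g\quad(j\in\mathcal J),\qquad \int\dot k^2\,\mathrm d\lambda^g\le B_g(\tilde k,\tilde k)\quad(k\in\mathcal A). \tag{A.4}$$
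Taking $k=Me_y$ shows that $\lambda^g$ has all exponential moments.

**Step 3: Dependence on the error law.** The identity $\beta_g(j_0^2u)=\int j_0^2u\,\mathrm d\lambda^g$ and (U) show that $g\mapsto\lambda^g$ extends linearly to $\mathcal G$. By (ii), $\lambda^g$ depends only on the restrictions of $g$, and $\lambda^{u^\sharp g}=u\lambda^g$.

The functions $j_0^\sharp g$ and $g_1^\sharp\, j_0(s_1)+g_2^\sharp\, j_0(s_2)$ have the same restrictions. Hence
$$\lambda^g=g_1\lambda_1+g_2\lambda_2,\qquad\text{where }\lambda_i:=j_0^{-1}\lambda^{j_0(s_i)} .$$
For $g=\cosh(ns_1)$, this gives $\lambda_1+\lambda_2/\cosh(ns)\ge0$. Letting $n\to\infty$ on compact subsets of $\mathbb R\setminus\{0\}$ shows that $\lambda_1\ge0$. Likewise, $\lambda_2\ge0$. Their sum is $\lambda^g$ for $g=1$, so both have all exponential moments. We also record that
$$\int j_0^3e_z\,\mathrm d\lambda_i=B\big(\langle1\rangle,\ j_0(s_i)\langle j_0^2e_z\rangle\big),\qquad z\in\mathbb Q. \tag{A.5}$$

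**Step 4: The remainder.** Put $R_g(k,l)=B_g(\tilde k,\tilde l)-\int\dot k\dot l\,\mathrm d\lambda^g$. This form is linear in $g$. By (A.4), it is positive semi-definite for $g\in\mathcal G_+$.

Suppose $\dot k(0)=\dot k'(0)=0$ and $g\in\mathcal G_+$. Then $\omega\dot k\in\mathcal J$, so (iii) and (A.4) give $R_{N^2g}(k,k)=0$. Since $(N^2-c)g\in\mathcal G_+$,
$$0\le cR_g(k,k)\le R_{N^2g}(k,k)=0 .$$
By Cauchy–Schwarz and linearity, $R_g(k,\cdot)=0$ for all such $k$ and all $g\in\mathcal G$. Consequently, for general $k$,
$$R_g(k,k)=Q^g\big(\dot k(0),\dot k'(0)\big)$$
with a quadratic form $Q^g$ that is positive semi-definite for $g\in\mathcal G_+$. It remains to prove $Q^g=g_0Q^1$.

The form $Q^g$ is determined by the elements $k$ of rule (i), with $q$ in the span of any two non-constant exponentials. By (ii), it depends only on the restrictions of $g$.

Given $j\in\mathcal J$, choose the two exponentials so that $jq$ also has no constant term. Let $l$ correspond to $jq$ under (i). Then $R_{j^\sharp g}(k,k)=R_g(k,l)=0$, because $\dot l=jq\in\mathcal J$. Thus
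$$Q^{j^\sharp g}=0\qquad(j\in\mathcal J,\ g\in\mathcal G). \tag{A.6}$$

Now let $u=1+j\in\mathcal A_0$ be the MGF of a mean-zero law. By (A.6) with $g=1$, we have $P:=Q^{j(s_1)}=-Q^{j(s_2)}$. Moreover, $u^n=1+nj+jv$ for some $v\in\mathcal J$, and $(jv)(s_i)$ has the same restrictions as $j^\sharp v(s_i)$. So (A.6) gives
$$Q^{u^n(s_1)}=Q^1+nP,\qquad Q^{u^n(s_2)}=Q^1-nP .$$
Both forms are positive semi-definite for every $n$, which forces $P=0$.

Finally, a generator $g=u(s_1)v(s_2)$ of $\mathcal G_+$ has the same restrictions as $1+(u-1)(s_1)+(v-1)(s_2)$. Hence $Q^g=Q^1$, and linearity completes the proof with $Q=Q^1$. ∎

### A.4 Proof of Part (b)

Let $p=(p_y)$ be a finitely supported non-negative vector on $\mathbb Q$ with at least two atoms. Write $|p|=\sum_yp_y$ and $M_p=\sum_yp_ye_y$. Let $F_p$ be the distribution with weights $p/|p|$, and put $L_p=L(\cdot,\cdot;F_p)$ and $\kappa_p=M_p'/M_p$. Define
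$$H_g(p)=L_p[\tilde M_pg],\qquad g\in\mathcal G .$$
This is linear in $g$. For $g\in\mathcal G_+$, robust propriety says that $H_g(p)=\min_{p'}L_{p'}[\tilde M_pg]$. So $H_g$ is concave and positively homogeneous, with supergradient $(L_p[\tilde e_yg])_y$.

Throughout, $X\subset\mathbb Q$ is finite and contains $\{-1,0,1\}$. We write $C_X=(0,\infty)^X$, $\partial_y=\partial/\partial p_y$, and $1_X$ for the vector of ones on $X$. For $g\in\mathcal G_+$,
$$H_g(p)+\epsilon H_g(1_X)\le H_g(p+\epsilon1_X)\le H_g(p)+\epsilon L_p[\tilde M_{1_X}g].$$
Hence, for all $g\in\mathcal G$ and all $p$,
$$H_g(p+\epsilon1_X)\to H_g(p)\qquad(\epsilon\downarrow0). \tag{A.7}$$
By concavity, this convergence is locally uniform on the set of $p$ with a given support.

**Step 1: The Hessian.** On $C_X$, we have $\partial_yH_g(p)=L_p[\tilde e_yg]$ almost everywhere. The second distributional derivatives of $H_g$ are signed Radon measures.

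By Lemma 1, any $f,h\in\mathcal R_0$ can be written as $f=\sum_{y\in X}\tilde e_yf^{(y)}$ and $h=\sum_{x\in X}\tilde e_xh^{(x)}$ with coefficients in $\mathcal G$. Set
$$\mathbf B(f,h)=-\sum_{x,y\in X}\partial_x\partial_yH_{f^{(y)}h^{(x)}}=-\sum_{x\in X}\partial_x\big(p\mapsto L_p[fh^{(x)}]\big).$$
The last expression does not depend on the representation of $f$. By symmetry, the same holds for $h$. So $\mathbf B$ is a well-defined, symmetric, measure-valued bilinear form satisfying (B1). Euler's identity for homogeneous functions gives $\sum_yp_y\mathbf B(\tilde e_yg,h)=0$, which corresponds to (B2).

For (B3), let $k\in\mathcal A$ and $g\in\mathcal G_+$, and write $\tilde k=\sum_{y\in X}\tilde e_yk^{(y)}$ with $k^{(y)}\in\mathcal G$. Choose $X'\supseteq X$ containing all exponents of $k$. On $C_{X'}$, concavity gives $\mathbf B(\tilde k,g\tilde k)\ge0$. Independence of the representation turns this into
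$$\sum_{x,y\in X}\partial_x\partial_yH_{gk^{(x)}k^{(y)}}\le0\qquad\text{on }C_{X'} .$$
Only coordinates in $X$ are differentiated, and the functions are continuous. The inequality therefore holds on $C_X$ for the functions $p\mapsto H_{gk^{(x)}k^{(y)}}(p+\epsilon1_{X'})$. Letting $\epsilon\downarrow0$ and using (A.7) shows that $\mathbf B(\tilde k,g\tilde k)\ge0$ on $C_X$.

Since $\mathcal R_0$ has a countable basis, one finite measure $\mu$ on $C_X$ dominates all the $\mathbf B(f,h)$. Their densities define bilinear forms $B_p$. Conditions (B1)–(B3) reduce to countably many relations, so for $\mu$-almost every $p$ they hold for $B_p$ with $M=M_p$.

Lemma 3 now gives $\lambda_{1,p}$, $\lambda_{2,p}$ and $Q_p$. The transforms (A.5) are measurable in $p$ and determine $\lambda_{i,p}$, so $\lambda_{i,p}$ is a measurable kernel. Put $\lambda_i(\mathrm dp,\mathrm ds)=\lambda_{i,p}(\mathrm ds)\mu(\mathrm dp)$. For $k=e_y$,
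$$\dot k(s)=\partial_y\kappa_p(s)=\frac{e^{sy}(y-\kappa_p(s))}{M_p(s)}. \tag{A.8}$$
Polarization gives the following identity of measures on $C_X$:
$$-\partial_x\partial_yH_g=\sum_{i=1}^2\int_{s\neq0}g_i(s)\,\partial_x\kappa\,\partial_y\kappa\ \lambda_i(\mathrm dp,\mathrm ds)+g_0\,Q_{xy}(\mathrm dp). \tag{A.9}$$
The matrix measure $(Q_{xy})$ is positive semi-definite. It annihilates every $k\in\mathbb R^X$ with $\sum k_y=\sum yk_y=\sum y^2k_y=0$, because then $\dot k(0)=\dot k'(0)=0$.

Taking $x=y$ and $g=\cosh(ns_i)$ shows that $(\partial_y\kappa)^2\lambda_i$ has all exponential moments in $s$, locally in $p$. Since $\nabla_p\kappa$ never vanishes, $\lambda_i$ is a Radon measure.

**Step 2: The mixing measures.** Take $g=(j_0e_z)(s_i)$ in (A.9). Only the $i$-th integral remains:
$$-\partial_x\partial_yH_g=\int j_0(s)e^{zs}\,\partial_x\kappa\,\partial_y\kappa\ \lambda_i(\mathrm dp,\mathrm ds).$$
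Testing against functions of $p$ and applying (U) in $z$ has two consequences. First, the functions $H_g$ determine $\lambda_i$ uniquely. Second, the symmetry of third derivatives gives, for $w,x,y\in X$,
$$\partial_w(\partial_x\kappa\,\partial_y\kappa\,\lambda_i)=\partial_x(\partial_w\kappa\,\partial_y\kappa\,\lambda_i)$$
as distributions on $C_X\times(\mathbb R\setminus\{0\})$.

Multiply this equation for $y=1$ by $e^{-s}$ and subtract the equation for $y=0$. By (A.8), this replaces $\partial_y\kappa$ with $1/M_p(s)$. So $\nu_i:=\lambda_i/M_p(s)$ satisfies
$$\partial_x\kappa\,\partial_w\nu_i-\partial_w\kappa\,\partial_x\nu_i=0 .$$

The map $\pi(p,s)=(s,\kappa_p(s))$ is a submersion onto $O_X=(\mathbb R\setminus\{0\})\times(\min X,\max X)$. The vector fields $\partial_x\kappa\,\partial_w-\partial_w\kappa\,\partial_x$ span the tangent spaces of its fibers. A distribution whose derivatives in some coordinates vanish does not depend on these coordinates (Hörmander, 1990, Theorem 3.1.4′). Hence $\nu_i$ is locally the pullback under $\pi$ of a unique distribution.

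The fibers are convex, and hence connected, so the local distributions glue to a single one on $O_X$. It is non-negative because $\nu_i$ is, and it is therefore a Radon measure $\Lambda_i^X$. With $\delta_0$ the Dirac distribution, we have shown that
$$\lambda_i(\mathrm dp,\mathrm ds)=M_p(s)\int_\theta\delta_0\big(\kappa_p(s)-\theta\big)\,\Lambda_i^X(\mathrm ds,\mathrm d\theta)\,\mathrm dp. \tag{A.10}$$

**Step 3: Integration.** Consider the linear form
$$\ell_{s,\theta}(p)=\sum_yp_ye^{sy}(y-\theta)=M_p(s)\big(\kappa_p(s)-\theta\big).$$
Let $\eta_{s,\theta}$ be its positive part if $\ell_{s,\theta}(1_X)\le0$, and its negative part otherwise. Then $\eta_{s,\theta}\ge0$ is convex and vanishes at $1_X$. Its Hessian is
$$\delta_0(\ell)\,\nabla\ell\,\nabla\ell^\top=M_p(s)\,\delta_0(\kappa-\theta)\,\nabla\kappa\,\nabla\kappa^\top .$$

For $g\in\mathcal G_+$ and $K\subseteq O_X$, put $E_g^K=\sum_i\int_Kg_i(s)\eta_{s,\theta}\,\mathrm d\Lambda_i^X$. For compact $K$, (A.9) and (A.10) show that $-H_g-E_g^K$ is convex. Let $w_K$ be a subgradient of this function at $1_X$. Then
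$$0\le E_g^K(p)\le-H_g(p)+H_g(1_X)-w_K^\top(p-1_X).$$
In particular, $w_K$ lies in the subdifferential of $-H_g$ at $1_X$, which is compact. The upper bound is thus uniform in $K$.

Letting $K\uparrow O_X$, we find that $E_g:=E_g^{O_X}$ is finite and that its Hessian is the whole sum over $i$ in (A.9). So $-H_g-E_g$ has Hessian $g_0(Q_{xy})$.

For $g=1$, this function is convex and homogeneous. Its derivative is constant in each direction that leaves $|p|$, $\sum yp_y$ and $\sum y^2p_y$ unchanged. Up to a linear function, it therefore depends only on these three quantities. Hence there is a convex function $\phi^X$ on the open polygon $\{m(F_p):p\in C_X\}$ such that, for every $g\in\mathcal G_+$,
$$-H_g(p)=g_0|p|\,\phi^X(m(F_p))+E_g(p)+(\text{a linear function of }p). \tag{A.11}$$

This identity extends to boundary points $p$ of $C_X$ with at least three atoms. To see this, apply it at $p+\epsilon1_X$ and let $\epsilon\downarrow0$. The left-hand side converges by (A.7), the point $m(F_p)$ lies in the open polygon, and $\eta_{s,\theta}(p+\epsilon1_X)\uparrow\eta_{s,\theta}(p)$.

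**Step 4: Enlarging the support.** Let $X\subset X'$. Restrict (A.11) for $X'$ to $C_X$ and take Hessians. The terms with $(s,\theta)\notin O_X$ are linear on $C_X$. The uniqueness in Step 2 shows that $\Lambda_i^{X'}=\Lambda_i^X$ on $O_X$. It follows that $\phi^{X'}-\phi^X$ is affine on the smaller polygon.

Let $X$ increase to $\mathbb Q$ along a sequence, and adjust the $\phi^X$ by affine functions. This produces measures $\Lambda_i$ on $(\mathbb R\setminus\{0\})\times\mathbb R$ and a convex function $\phi$ on $\mathsf M$.

To verify (4), let $c\in\mathbb N$, and let $p^\pm$ be the vector of ones on $\pm\{c+1,c+2,c+3\}$. Choose $X$ containing these six points. For $|\theta|\le c$, the numbers $\ell_{s,\theta}(p^\pm)$ have opposite signs and modulus at least $e^{-(c+1)|s|}$. So
$$\eta_{s,\theta}(p^+)+\eta_{s,\theta}(p^-)\ge e^{-(c+1)|s|}.$$
Finiteness of $E_g(p^\pm)$ for $g=\cosh((2c+1)s_i)$ now gives (4).

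The triple is therefore admissible. Let $L^*$ be its loss (5), and define $H_g^*$ from $L^*$. By (A.1) and (A.11), $H_g-H_g^*$ is linear on each $C_X$. By (A.7), its coefficient on $p_y$ does not depend on $X$.

**Step 5: Recovering the loss.** Call $p\in C_X$ *good* if $\partial_yH_g(p)=L_p[\tilde e_yg]$ and $\partial_yH_g^*(p)=L_p^*[\tilde e_yg]$ for all $y\in X$ and $g\in\mathcal G$. Almost every $p$ is good.

By Step 4 and Lemma 1, the functional $f\mapsto(L_p-L_p^*)[f]$ on $\mathcal R_0$ is the same for all good $p$ and all $X$. A continuous function that annihilates $\mathcal R_0$ is a multiple of $y_1-y_2$. Fix one good $p$, put $a=L_p-L_p^*$, and replace $L$ by $L-a$. Then $L_p$ and $L_p^*$ differ by a multiple of $y_1-y_2$ at every good $p$.

Now let $F\in\mathcal P_c$ and $g\in\mathcal G_+$. Write $L_F=L(\cdot,\cdot;F)$ and $H_g(F)=L_F[\tilde M_Fg]$. Choose good distributions $F_n\to F$ weakly, with uniformly bounded supports. Propriety gives
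$$H_g^*(F_n)=H_g(F_n)\le L_F[\tilde M_{F_n}g]\to H_g(F),\qquad H_g(F)\le L^*_{F_n}[\tilde M_Fg]=H_g^*(F_n)+o(1).$$
The last equality holds because the functions $L^*_{F_n}$ are locally equi-Lipschitz, by (4) and the local boundedness of $\mathrm d\phi$. So $H_g(F)=\lim H_g^*(F_n)$. The same argument applies to $L^*$, whence $H_g=H_g^*$ on $\mathcal P_c$.

Let $F$ be tie-free. For $y\in\mathbb R$ and $\tau\in(0,1)$, let $F_\tau$ be the mixture of $F$ and a point mass at $y$, with weights $1-\tau$ and $\tau$. Then
$$(1-\tau)H_g(F)+\tau L_F[\tilde e_yg]\ \ge\ H_g(F_\tau)=H_g^*(F_\tau)\ \ge\ (1-\tau)H_g(F)+\tau L^*_{F_\tau}[\tilde e_yg].$$
As $F$ is tie-free, $L^*_{F_\tau}\to L^*_F$ pointwise when $\tau\downarrow0$. Hence $\Delta=L_F-L_F^*$ satisfies $\Delta[\tilde e_yg]\ge0$ for all $y\in\mathbb R$ and $g\in\mathcal G_+$.

The $F$-integral of this continuous function of $y$ is $H_g(F)-H_g^*(F)=0$. So $\Delta[\tilde e_yg]=0$ for all $g\in\mathcal G$ and all $y$ in the support of $F$. This support contains two distinct points $y'$ and $y''$.

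Let $j,j'\in\mathcal J$ be second differences, that is, functions of the form $e_{x+h}-2e_x+e_{x-h}$. The choice $g=j(s_1)j'(s_2)$ and continuity show that every second difference of $\Delta$ in $y_1$ is affine in $y_2$. The choice $g=j(s_1)$ shows that it vanishes at $y_2=y'$ and $y_2=y''$. So $\Delta$ is affine in $y_1$, and by symmetry it is affine in $y_2$.

Thus $\Delta(y,y)$ is a polynomial of degree at most two. Taking $g=1$ shows that it is non-negative with two distinct zeros, so it vanishes identically. Therefore $\Delta=b(F)(y_1-y_2)$, which proves (6).

Finally, any triple satisfying (6) at its tie-free points reproduces the Hessians of all $H_g$ on all $C_X$. Step 2 then determines $\Lambda_1$ and $\Lambda_2$, and (A.11) determines $\phi$ up to an affine function. ∎

## Appendix B: Remaining Proofs

**Proof of Theorem 1.** Conditioning on $(Y_t,\varepsilon_{1t})$ removes $\varepsilon_{2t}$ from the left-hand side of (3), and conditional independence factorizes what remains. This proves (3).

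With $\kappa=\kappa_F(s)$ and $\kappa^*=\kappa_{F_t}(s)$,
$$(y_2-\kappa)^2-(y_2-\kappa^*)^2=(\kappa-\kappa^*)^2-2(\kappa-\kappa^*)(y_2-\kappa^*).$$
Multiply by $e^{sy_1}$, take expectations using (3), and integrate over $I$ to obtain (2). Fubini's theorem applies because the tilted means are continuous on $I$, and $e^{sy_1}$ is at most the sum of its values at the endpoints of $I$.

If (2) vanishes, then $\log M_F$ and $\log M_{F_t}$ have the same derivative in the interior of $I$. So $M_F=CM_{F_t}$ there for a constant $C$. Uniqueness of Laplace transforms gives $F=CF_t$, and hence $F=F_t$. ∎

**Proof of Corollaries 1 and 2.** If $M_F(s)<\infty$ on $\mathcal P$ for some $s\neq0$, apply Theorem 1 with $I$ the interval between $s/3$ and $2s/3$. This proves sufficiency in Corollary 1. For the other claims, apply Theorem 2 on $\mathcal P_c$. We need two observations.

*First, if $\Lambda$ is zero or concentrated on a line $\{s_0\}\times\mathbb R$, then $L$ is not strictly robustly proper.* Take a tie-free $F$ with five atoms. Fixing the total mass, the two moments and the tilted mean at $s_0$ imposes four linear constraints. Some $F'\ne F$ on the same atoms therefore satisfies them. It is also tie-free, and (A.2) vanishes.

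*Second, we compute one loss difference.* Suppose $\Lambda(\mathbb R\times[-c,c])>0$. Choose tie-free $F^-$ and $F^+$ supported in $(-\infty,-c)$ and $(c,\infty)$, respectively. The set $W=W(F^-,F^+)$ contains $\mathbb R\times[-c,c]$ and is bounded in $\theta$. If both errors have MGF $u$, then
$$\begin{aligned}V_u(y)&:=\mathrm E\big[L(y+\varepsilon_1,y+\varepsilon_2;F^-)-L(y+\varepsilon_1,y+\varepsilon_2;F^+)\big]\\&=P(y)+\int_Wu(s)e^{sy}(y-\theta)\,\mathrm d\Lambda .\end{aligned} \tag{B.1}$$
The polynomial $P$ comes from the Bregman part. It has degree at most two and does not depend on $u$. Since $\int P\,\mathrm dF^+\ge0\ge\int P\,\mathrm dF^-$, it is either zero or non-constant.

*Necessity in Corollary 1.* Strict propriety forces $\Lambda\ne0$. By (B.1) with $u=1$, the function $|V_1|$ grows at least exponentially in one direction. Definition 1 with zero errors makes $V_1$ integrable under every $F\in\mathcal P$. This gives a common $s\ne0$ with $M_F(s)<\infty$.

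*Corollary 2(a).* If $\Lambda\ne0$, then (B.1) gives $V_{\cosh}(y)>V_1(y)$ for all large $y$. This contradicts exact robustness.

*Corollary 2(b).* We may assume $\Lambda\neq0$. By (A.2), $\int V_1\,\mathrm dF^+>0>\int V_1\,\mathrm dF^-$, so $V_1$ takes both signs. On any finite support containing points of both signs, the positive vectors orthogonal to $V_1$ span the hyperplane orthogonal to $V_1$. By ordering robustness, they are also orthogonal to $V_u$. Hence $V_u=\gamma_uV_1$ for a constant $\gamma_u$.

Let $\Sigma$ be the support of the $s$-marginal of $\Lambda$ restricted to $W$, with $0$ added if $P\not\equiv0$. We claim that $V_u(y)/V_1(y)\to u(\sup\Sigma)$ as $y\to\infty$. There are two cases.

- If $\sup\Sigma>0$ or $P\equiv0$, then $P$ is negligible. The ratio of the integrals in (B.1) is an average of $u$ whose weights concentrate at $\sup\Sigma$.
- Otherwise, $\sup\Sigma=0$ and $P$ is non-constant. The integrals are then $o(y)$, because $\Lambda$ has no mass at $s=0$. So the ratio tends to $1=u(0)$.

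Likewise, the ratio tends to $u(\inf\Sigma)$ as $y\to-\infty$. Both limits equal $\gamma_u$. For $u=\cosh$, this shows that $\Sigma$ is bounded and that $|\sup\Sigma|=|\inf\Sigma|$. The MGF $u(s)=(2e^s+e^{-2s})/3$ satisfies $u(s)\ne u(-s)$ for $s\ne0$, so $\Sigma$ is a single point. Letting $c\to\infty$ and using the first observation completes the proof. ∎

**Proof of Corollary 3.** Suppose $S$ exists, and let $q_\alpha$ denote the lower $\alpha$-quantile. Then $L(\cdot,\cdot;F)=S(\cdot,\cdot;q_\alpha(F))$ is robustly proper.

Choose tie-free $F,F'$ that both put mass exceeding $\max(\alpha,1-\alpha)$ at $-c-1$. Let the remaining mass of $F$ lie below $-c$. Let that of $F'$ lie so far to the right that the mean of $F'$ exceeds $c$. The two quantiles agree, so (A.2) vanishes.

Tilted means increase in $s$, so $\kappa_F(s)<-c$ and $\kappa_{F'}(s)>c$ for $s>0$. Hence $\Lambda((0,\infty)\times[-c,c])=0$. A mirror-image argument covers $s<0$. As $c$ is arbitrary, $\Lambda=0$.

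Now take a point of $\mathsf M$ at which $\phi$ is differentiable. Choose two distributions in $\mathcal P_c$ with these moments whose $\alpha$-quantiles are unique and different. Both are tie-free, and (A.2) vanishes. This contradicts the assumed property of $S$. ∎

**Proof of Theorem 3.** By D2, $A(s)/B(s)=\mathrm E[\varepsilon_{1t}e^{s\varepsilon_{1t}}]/\mathrm E[e^{s\varepsilon_{1t}}]$, so $\Gamma(s)=\mathrm E[e^{s\varepsilon_{1t}}]$. As $Z_t(s)$ is affine in $Y_{2t}$, D2 also gives $\delta=\int_IZ/\Gamma$.

The functions $A_t$, $B_t$, $B_t'$ and $Z_t$ are bounded on $I$ by a multiple of $U_t$. By the covariance inequality for mixing sequences, their sample means have variance $O(1/n)$ uniformly in $s$. The estimation errors are thus $O_{\mathrm P}(n^{-1/2})$ in $L^2(I)$. Since $\bar B(0)=B(0)$, also $\|\bar B-B\|=O_{\mathrm P}(n^{-1/2})$.

The function $B$ is bounded away from zero on $I$, and
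$$\frac{\bar A}{\bar B}-\frac AB=\frac{\bar A-A\bar B/B}{\bar B}.$$
With $\bar\xi=n^{-1}\sum_t\xi_t$, it follows that $\|\bar\xi\|=O_{\mathrm P}(n^{-1/2})$ and $\|\log\widehat\Gamma-\log\Gamma-\bar\xi\|=O_{\mathrm P}(1/n)$. Therefore
$$\widehat\delta_n=\int_I\frac{\bar Z\,(1-\bar\xi)}{\Gamma}+O_{\mathrm P}(1/n)=\delta+\frac1n\sum_{t=1}^n\psi_t+O_{\mathrm P}(1/n).$$
The $\psi_t$ are centered, stationary, mixing as in D1, and bounded by a multiple of $U_t$. The central limit theorem for stationary mixing sequences gives the first claim.

For a centered sequence with these mixing and moment properties, the HAC estimator with $m_n\to\infty$ and $m_n=o(n^{1/4})$ is consistent (White, 2001, Theorem 6.20). The bounds above give $|\widehat\psi_t-\psi_t|\le U_tR_n$, where $R_n=O_{\mathrm P}(n^{-1/2})$ does not depend on $t$. By Cauchy–Schwarz, replacing $\psi_t$ with $\widehat\psi_t$ changes the HAC estimator by $O_{\mathrm P}(m_n/\sqrt n)=o_{\mathrm P}(1)$. So $\widehat\Omega_n\to\Omega$ in probability, and the remaining claims follow from Slutsky's theorem. ∎

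## References

Akhiezer, N. I. (1965). *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver & Boyd.

Aruoba, S. B., Diebold, F. X., Nalewaik, J., Schorfheide, F. and Song, D. (2016). Improving GDP measurement: A measurement-error perspective. *Journal of Econometrics* 191, 384–397.

Bessac, J. and Naveau, P. (2021). Forecast score distributions with imperfect observations. *Advances in Statistical Climatology, Meteorology and Oceanography* 7, 53–71.

Diebold, F. X. and Mariano, R. S. (1995). Comparing predictive accuracy. *Journal of Business & Economic Statistics* 13, 253–263.

Ehm, W., Gneiting, T., Jordan, A. and Krüger, F. (2016). Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society B* 78, 505–562.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19, 1257–1272.

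Ferro, C. A. T. (2017). Measuring forecast performance in the presence of observation error. *Quarterly Journal of the Royal Meteorological Society* 143, 2665–2676.

Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Annals of Statistics* 44, 1680–1707.

Giacomini, R. and White, H. (2006). Tests of conditional predictive ability. *Econometrica* 74, 1545–1578.

Heilmann, W.-R. (1989). Decision theoretic foundations of credibility theory. *Insurance: Mathematics and Economics* 8, 77–95.

Hoga, Y. and Dimitriadis, T. (2021). On testing equal conditional predictive ability under measurement error. arXiv:2106.11104.

Holzmann, H. and Klar, B. (2023). Using proxies to improve forecast evaluation. *Annals of Applied Statistics* 17. arXiv:2109.02432.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Huang, Y. and Wang, C. Y. (2000). Cox regression with accurate covariates unascertainable: A nonparametric-correction approach. *Journal of the American Statistical Association* 95, 1209–1219.

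Kato, K., Sasaki, Y. and Ura, T. (2021). Robust inference in deconvolution. *Quantitative Economics* 12, 109–142. Preprint: Inference based on Kotlarski's identity, arXiv:1808.09375.

Kleen, O. (2024). Scaling and measurement error sensitivity of scoring rules for distribution forecasts. *Journal of Applied Econometrics* 39.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* 20, 69–76.

Patton, A. J. (2011). Volatility forecast comparison using imperfect volatility proxies. *Journal of Econometrics* 160, 246–256.

Schennach, S. M. (2004). Estimation of nonlinear models with measurement error. *Econometrica* 72, 33–75.

Schervish, M. J. (1989). A general method for comparing probability assessors. *Annals of Statistics* 17, 1856–1879.

White, H. (2001). *Asymptotic Theory for Econometricians*, revised ed. Academic Press.
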